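# The Exact Error of Learned Closure Models for Chaotic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse simulations of chaotic systems are often corrected by a closure model fitted to fully resolved snapshots. Wang et al. state that the best-fitting Lipschitz closure has uniform error at least of order $N^{-1/(d+2)}$, where $N$ counts the snapshots and $d$ is the dimension of the filtered attractor. For $d\ge3$ we raise this bound to the sharp order $N^{-1/(2d)}$ for an open dense set of optimal closures, almost surely and for all large $N$. This exponent was known as a worst-case rate in Lipschitz regression.

We also determine the error itself. When coordinates are fitted separately and the data law is regular, the learned closure agrees up to $o(N^{-1/(2d)})$ with the solution of a deterministic variational problem. For smooth closures this gives the exact limiting constant, which is set at the boundary of the filtered attractor. At folds of the filter we obtain lower bounds that depend on the dimension of the full attractor and can be much slower than $N^{-1/(2d)}$.

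## 1 Introduction

Turbulent flows and other chaotic systems involve too many scales to be simulated in full over long times. Coarse graining keeps some of the scales and represents the others by a closure model. The resolved state does not determine the effect of the discarded scales, so the natural target is a conditional expectation [2]. Fitting it is a noisy regression problem, even though the dynamics is deterministic.

Wang et al. [1] ask how many fully resolved snapshots this regression needs. The quantitative part of their main theorem on closures concerns a fixed system and the minimizer of the a priori loss over a Lipschitz class. It states an error of at least order $N^{-1/(d+2)}$. Up to a logarithm, this is the classical rate of local averaging [3].

Least squares can be slower than local averaging on large classes [4, 5], and the excess is then due to bias [6]. The results closest to ours are two recent preprints. Reference [7] shows that Lipschitz least squares has worst-case uniform error $N^{-1/(2d)}$ for $d\ge3$, under a small margin in the Lipschitz constant. Reference [8] determines its worst-case squared risk. A worst-case rate does not give the error for a particular system, which is the question in [1]. For convex regression, [9] studies fixed targets, and a boundary strip plays a role there too. We have consulted [7–9] only in part, and our comparison is with the results just described.

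**Our Approach:** A Lipschitz model spends part of its slope budget on fitting noise between neighbouring data points. The flatter the model is on large scales, the more budget it has left. Training therefore contains a hidden penalty on the gradient. We identify this penalty by stochastic homogenization and prove a strict convexity property for it. The lower bounds and the exact asymptotics follow from these two facts.

The penalty is defined by a cell problem, following Dal Maso and Modica [10]. At zero slope it is of the same kind as the limiting transport cost in [11], and its dependence on slope resembles the surface tension of random surfaces [12].

## 2 Results

We first describe the learning problem and the penalty, then state the main theorem.

### 2.1 Background

Consider $\partial_tu=\mathcal Au$ with a compact attractor, an invariant measure $\mu^*$, and a linear filter $\mathcal F$ with range $\mathbb R^n$. For $u\sim\mu^*$ the input is $v=\mathcal Fu$. Its law $\rho_1^*$ is carried by the filtered attractor $\Omega$. The label $y\in\mathbb R^m$ consists of $m$ coordinates of $(\mathcal F\mathcal A-\mathcal A\mathcal F)u$ and is assumed bounded. The optimal closure of [1] and the residual are
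$$clos^*(v)=\mathbb E[y\mid v],\qquad \xi=y-clos^*(v).$$
Write $\pi_v$ for the law of $\xi$ given $v$.

Given i.i.d. snapshots, let $\hat f_N$ be any measurable minimizer of
$$J_{ap}(f)=\frac1N\sum_{i\le N}|f(v_i)-y_i|^2$$
over $L$-Lipschitz maps $\Omega\to\mathbb R^m$. Put $\mathrm{err}_N=\sup_\Omega|\hat f_N-clos^*|$. The case $m=n$ constrains the whole vector field. The case $m=1$ fits one coordinate at a time, as in the proof in [1].

Dividing the labels by $L$, we take $L=1$. **Throughout, $d\ge3$ and $\operatorname{Lip}(clos^*)<1$.** Each claim uses one of the following assumptions.

- **(L) Local.** Some relatively open $O\subset\Omega$ is a $d$-dimensional $C^1$ submanifold on which $\rho_1^*$ has a density $\rho$. On a subset of $O$ of positive $\rho_1^*$-measure, $\pi_v$ is *nondegenerate*. This means $\pi_v\ne\delta_0$ if $m=1$, and $\pi_v$ has no atoms if $m\ge2$.
- **(G) Global.** $\Omega$ is a compact $d$-dimensional $C^1$ submanifold, possibly with boundary. The measure $\rho_1^*$ has a continuous positive density $\rho$, and $v\mapsto\pi_v$ is weakly continuous.
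- **(E) Edge.** Near some $v_0$, $\Omega$ is a $d$-dimensional $C^1$ submanifold with $v_0\in\partial\Omega$, and $\rho_1^*$ has a density $\rho$. Let $t=\operatorname{dist}(v,\partial\Omega)$. For some $0\le\alpha<1$ and $\beta\ge0$, as $v\to v_0$ we have $\rho(v)/t^\beta\to\rho_0\in(0,\infty)$ and $|\xi|\le Ct^\alpha$, and the conditional law of $\xi/t^\alpha$ converges to some $\pi\ne\delta_0$.

**The effective energy.** Let $\pi$ be a bounded centred law on $\mathbb R^m$. Take a unit-intensity Poisson process $(x_i)$ in $\mathbb R^d$ with independent marks $\xi_i\sim\pi$. For a cube $Q$ and an $m\times d$ matrix $P$ of operator norm $\|P\|<1$, let $\mathcal G(Q,P)$ be the set of maps $g$ that vanish off $Q$ and make $Px+g(x)$ 1-Lipschitz. Define
$$\nu(Q,P)=\max_{g\in\mathcal G(Q,P)}\sum_i\xi_i\cdot g(x_i),\qquad W_\pi(P)=\lim_{|Q|\to\infty}\frac{\mathbb E\,\nu(Q,P)}{|Q|}.\tag{1}$$
Extend $W_\pi$ to $\|P\|=1$ by radial limits, and write $W_v=W_{\pi_v}$. For $m=1$ and $\pi\ne\delta_0$, Appendix B shows that $W_\pi(p)$ is a concave, strictly decreasing function of $|p|$.

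### 2.2 Theoretical Results

**Theorem 2.1** (Error of learned closures).

**(i) Generic closures.** *Let $m\ge1$, and fix $\rho_1^*$ and $(\pi_v)$ satisfying (L). There is a subset of $\{f:\operatorname{Lip}f<1\}$, open and dense for the norm $\|f\|_\infty+\operatorname{Lip}f$, such that whenever $clos^*$ belongs to it,*
$$\liminf_{N\to\infty}N^{1/(2d)}\,\mathrm{err}_N>0\quad\text{almost surely.}$$
*Under (G), every closure satisfies $\mathbb E\,\mathrm{err}_N\le CN^{-1/(2d)}$.*

**(ii) Edges.** *Let $m=1$ and assume (E). If $clos^*$ is differentiable at $v_0$ with nonzero normal derivative, then*
$$\liminf_{N\to\infty}N^{1/((2-\alpha)d+\beta)}\,\mathrm{err}_N>0\quad\text{almost surely.}$$

**(iii) Every closure.** *Let $m=1$ and assume (G). Let $u_N$ be the minimizer, over 1-Lipschitz functions on $\Omega$, of*
$$\int_\Omega\Big[\tfrac12(u-clos^*)^2\rho-N^{-1/d}\rho^{1-1/d}\,W_v(\nabla u)\Big]dv.\tag{2}$$
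*Then $N^{1/(2d)}\|\hat f_N-u_N\|_\infty\to0$ almost surely.*

**(iv) Smooth closures.** *If moreover $clos^*\in C^1(\Omega)$, then almost surely and in mean,*
$$N^{1/(2d)}\,\mathrm{err}_N\ \longrightarrow\ \max_{v\in\partial\Omega}\sqrt{2\rho(v)^{-1/d}\big[W_v(\nabla_\partial\, clos^*(v))-W_v(\nabla clos^*(v))\big]}.$$
*Here $\nabla_\partial$ is the gradient along $\partial\Omega$, and an empty maximum is $0$. The limit is positive exactly when some boundary point has both $\pi_v\neq\delta_0$ and a nonzero normal derivative.*

**Remark 2.2.** By Fatou's lemma, the lower bounds also hold in expectation. Thus in (i), a trained model within $\delta_0$ of a minimizer has expected error at least $cN^{-1/(2d)}-\delta_0$ for large $N$. The bound in [1] is $cN^{-1/(d+2)}-\delta_0$. Accuracy $\varepsilon$ therefore requires order $\varepsilon^{-2d}$ snapshots, rather than $\varepsilon^{-(d+2)}$.

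**Remark 2.3.** Replacing the coarse solver $\mathcal Av$ by $\mathcal Av-\psi(v)$ adds $\psi$ to $clos^*$ and changes neither $\rho_1^*$ nor $\pi_v$. So (i) can be read as a statement about one system and a generic coarse solver. By (iv), some exceptional set is unavoidable.

**Remark 2.4.** We do not use the bound of [1]. Its proof asserts that the minimizer stays within $O(\tau)$ of the average label on each cell of side $\tau\asymp N^{-1/(d+2)}$. That would give error $O(\tau\sqrt{\log N})$, which (i) rules out. The cellwise shift used there need not preserve the Lipschitz constraint.

Projections of smooth attractors produce edges of the kind in (E).

**Corollary 2.5** (Folds). *Let $m=1$ and $d=n$. Suppose the attractor is a closed smooth manifold of dimension $d^*>d$, on which $\mu^*$ has a smooth positive density and $y$ is smooth. Suppose the last coordinate of $\mathcal F$ has a unique, nondegenerate minimizer $u_0$ on the attractor, where the differential of $\mathcal F$ along the attractor has rank $d-1$. Then $clos^*$ is differentiable at $\mathcal Fu_0$. If its normal derivative there is nonzero, and $dy(u_0)$ is not zero on the kernel of that differential, then*
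$$\liminf_{N\to\infty}N^{2/(2d+d^*-1)}\,\mathrm{err}_N>0\quad\text{almost surely.}$$

This is slower than $N^{-1/(2d)}$ as soon as $d^*>2d+1$.

## 3 Discussions

Exact minimization of the a priori loss smooths the optimal closure over a length $N^{-1/(2d)}$. It rounds off corners and flattens the closure near the boundary. Local averaging is polynomially more accurate [3], so this cost comes from the training rule.

**Scope and Limitations.** We improve the data-requirement claim of [1], and do not address its claims on non-uniqueness or neural operators. As in [1], we measure the error of the closure, rather than of the statistics it generates. We exclude $d\le2$ and $\operatorname{Lip}(clos^*)=L$. Claims (ii)–(iv) concern coordinatewise fitting, and we give no upper bound matching (ii). When the limit in (iv) is zero, we do not decide whether the rate stated in [1] is a valid lower bound. The upper bound in (i) adapts the known rate [7] to our setting.

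**Future Work.** Strict concavity of $W$ in every matrix direction would help extend (ii) and (iv) to jointly constrained vector fields.

## 4 Methods

This section only motivates the proofs.

**The smoothing length.** Neighbouring inputs are $N^{-1/d}$ apart. A model of mean slope $P$ can use oscillations at this scale to lower $J_{ap}/2$ by about $N^{-1/d}W(P)$ per unit volume. Flattening it over a length $h$ gains order $N^{-1/d}$ and costs order $h^2$. These balance at $h=N^{-1/(2d)}$.

**Why flattening gains.** Suppose that tilting in all directions were free. The optimizers for the different tilts could then be combined to move large regions at no cost. This would fit a sparse set of extra data points with a gain per point larger than scaling allows. Lemma B.2 makes this precise, using the sprinkling device of percolation theory.

---

## Supplementary Information

- Appendix A fixes notation and gives two probabilistic estimates.
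- Appendix B studies $W$.
- Appendix C finds the local limit of the noise term in the loss.
- Appendix D proves the first two claims of Theorem 2.1 and Corollary 2.5.
- Appendix E proves the last two claims.

## A Notations and Auxiliary Results

Write $f^*=clos^*$ and fix $L_0\in(0,1)$ with $\operatorname{Lip}f^*\le L_0$. The quadratic Wasserstein distance is $\mathcal W_2$, and $t\pi$ is the law of $t\xi$ for $\xi\sim\pi$. Dyadic cubes are half-open. A *box* is a rectangle that is a finite union of dyadic cubes. We use Kirszbraun's theorem freely: a Lipschitz map from a subset of one Euclidean space to another extends with the same constant.

Since the Lipschitz class is convex, every 1-Lipschitz $f$ satisfies
$$\sum_i(\hat f_N-f^*)(v_i)\cdot(\hat f_N-f)(v_i)\le\sum_i\xi_i\cdot(\hat f_N-f)(v_i).\tag{3}$$

The first lemma is the standard dyadic chaining bound.

**Lemma A.1.** *Let $(z_i,\zeta_i)$ be a finite random family of marked points in a cube $Q$ of side $r$. Suppose the marks are independent and centred given the positions. Let the expected number of points be at most $K\ge1$, and put $\mathcal V=\mathbb E\sum|\zeta_i|^2$. For fixed $z_0\in\bar Q$,*
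$$\mathbb E\sup_{\operatorname{Lip}G\le1}\sum_i\zeta_i\cdot(G(z_i)-G(z_0))\le CrK^{1/2-1/d}\mathcal V^{1/2}.$$

*Proof.* Bisect $Q$ repeatedly and telescope $G$ along the centres of the subcubes containing $z_i$. Level $j$ contributes at most
$$Cr2^{-j}\sum_q\mathbb E\Big|\sum_{z_i\in q}\zeta_i\Big|\le Cr2^{j(d/2-1)}\mathcal V^{1/2}.$$
The remainder after level $J$ contributes at most $Cr2^{-J}(K\mathcal V)^{1/2}$. Take $2^J\asymp K^{1/d}$ and use $d\ge3$. ∎

**Lemma A.2.** *Suppose a statistic $S$ depends only on the observations with $v_i\in B$, and changes by at most $A$ when one is added or removed. If $N\rho_1^*(B)\le K$, then*
$$\mathbb P(|S-\mathbb ES|>At)\le2e^{-ct^2/(K+t)}.$$

*Proof.* The $i$th increment of the Doob martingale is at most $A(1_{v_i\in B}+\rho_1^*(B))$ in absolute value. So the conditional variances sum to at most $4A^2K$. Freedman's inequality [13] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2V+2bx))$ when increments are at most $b$ and the conditional variances sum to at most $V$. ∎

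## B The Effective Energy

**Lemma B.1.** *The limit in (1) exists and does not depend on the orientation of the cubes. Moreover:*

1. *$0\le W_\pi\le C(\mathbb E|\xi|^2)^{1/2}$ and $|W_\pi-W_{\pi'}|\le C\mathcal W_2(\pi,\pi')$.*
2. *$W_\pi$ is concave, and $W_\pi(PO)=W_\pi(P)$ for orthogonal $O$.*
3. *With intensity $\lambda$ and mark law $t\pi$, $t\ge0$, the limit is $t\lambda^{1-1/d}W_\pi(P)$.*

*Proof.* The constraint reads $\|P+\nabla g\|\le1$ almost everywhere, so maximizers on disjoint subcubes can be added. Packing a large cube with translates of any cube $Q_0$ gives
$$\liminf_{|Q|\to\infty}\mathbb E\nu(Q,P)/|Q|\ge\mathbb E\nu(Q_0,P)/|Q_0|.$$
Hence the limit exists and equals the supremum over all cubes.

Each $g\in\mathcal G(Q,P)$ is 2-Lipschitz and vanishes at a corner. Lemma A.1, applied to the marks and to differences of optimally coupled marks, gives the first statement. The second follows by taking convex combinations of maximizers and by rotation invariance of the Poisson process. The third follows by dilating $x$ and $g$ by $\lambda^{1/d}$. ∎

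In particular $W=W_\pi$ is locally Lipschitz on $\{\|P\|<1\}$, and $W(tP)$ is nonincreasing in $t\ge0$. So the radial extension exists and is concave. For $m=1$ it is continuous on the closed ball.

**Lemma B.2** (Tilting has a cost). *Let $\pi$ be nondegenerate, $a\in\mathbb R^m\setminus\{0\}$ and $\|P\|+|a|<1$. For every orthonormal basis $(w_j)$ of $\mathbb R^d$,*
$$W(P)>\overline W:=\frac1{2d}\sum_{j,\pm}W(P\pm a\otimes w_j).$$

*Proof.* *Step 1: Unused slope.* Work in the basis $(w_j)$ and take a large cube $Q$. Let $g_j^\pm$ attain $\nu(Q,P\pm a\otimes w_j)$, and put $F_j^\pm=Px\pm ax_j+g_j^\pm$. Define
$$g=\frac1{2d}\sum_{j,\pm}g_j^\pm,\qquad F=Px+g,\qquad \Phi_j=\frac{a\cdot(F_j^+-F_j^-)}{2d|a|}.$$
Then $|Q|^{-1}\mathbb E\sum\xi_i\cdot g(x_i)\to\overline W$. Almost everywhere, for all unit vectors $w$,
$$|\partial_wF|^2+|\partial_w\Phi|^2\le1,\qquad\text{and}\qquad|\partial_wF|+|\partial_w\Phi|\le1\ \text{ if }m=1.\tag{4}$$
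The first inequality follows from the parallelogram law. The second follows from $|b+b'|+|b-b'|=2\max(|b|,|b'|)$ for real $b,b'$.

Thus $\Phi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz. It equals $\kappa x$ off $Q$, where $\kappa=|a|/d$, so it is onto by Brouwer's theorem. Fix $s\ge\sqrt d$. For large $Q$, choose $M\ge c(\kappa/s)^d|Q|$ disjoint open balls $B(\omega,3s)\subset\kappa Q$, and points $x_\omega$ with $\Phi(x_\omega)=\omega$. The preimages of these balls are disjoint subsets of $Q$.

*Step 2: The case $m=1$.* Add an independent Poisson process $(x'_l,\xi'_l)$ with intensity $s^{-d}$ and mark law $\pi$. Put
$$\theta_\omega=(2s-|\Phi-\omega|)_+,\qquad S_\omega=\sum_l\xi'_l\theta_\omega(x'_l),\qquad\psi=\sum_\omega\operatorname{sgn}(S_\omega)\theta_\omega.$$
On $B(x_\omega,s)$ we have $\theta_\omega\ge s$. This ball contains exactly one new point with a probability depending only on $d$. Dropping the other terms by Jensen's inequality gives $\mathbb E|S_\omega|\ge cs$, conditionally on the old process.

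By (4), $g\pm\psi\in\mathcal G(Q,P)$. Evaluate $g+\psi$ on the combined process. The old points contribute
$$2\sum\xi_ig(x_i)-\sum\xi_i(g-\psi)(x_i)\ge2\sum\xi_ig(x_i)-\nu(Q,P).$$
The new points contribute at least $cMs$ in expectation, because $g$ does not depend on them. Letting $|Q|\to\infty$ gives
$$(1+s^{-d})^{1-1/d}W(P)\ge2\overline W-W(P)+c\kappa^ds^{1-d}.$$
Hence $2(W(P)-\overline W)\ge c\kappa^ds^{1-d}-s^{-d}W(P)$. This is positive for large $s$.

*Step 3: The case $m\ge2$.* For at least $M/2$ centres $\omega$, the preimage of $B(\omega,3s)$ has volume at most $C(s/\kappa)^d$. For such $\omega$, let $O_\omega$ be the component of $\Phi^{-1}(B(\omega,2s))$ containing $x_\omega$. Its $s$-neighbourhood lies in that preimage and has volume at least $cs^{d-1}\operatorname{diam}O_\omega$. So $\operatorname{diam}O_\omega\le A:=Cs\kappa^{-d}$, where we take $C\ge1$.

Call a unit lattice cube with centre $x$ *bad* if one of the following holds:

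- $B(x,s/2)$ contains no Poisson point;
- $B(x,2A)$ contains more than $K$ points;
- some nonempty set of points in $B(x,2A)$ has marks whose sum has norm below $1/K$.

The first event has probability $e^{-cs^d}$. Since $\pi$ has no atoms, the probabilities of the other two tend to zero as $K\to\infty$. Choose $s$ and then $K$, independently of $Q$, so that the expected number of bad cubes meeting $Q$ is at most $M/8$. The points $x_\omega$ lie in distinct cubes. So with probability at least $1/2$, at least $M/4$ of the selected centres have $x_\omega$ in a cube that is not bad.

For such $\omega$, the numbers $|\Phi(x_i)-\omega|$ with $x_i\in O_\omega$ are at most $K$ in number, and one is at most $s$. They miss an interval $(t,t+\Delta)\subset(s,2s)$ with $\Delta=s/(K+1)$. Let $b$ be the unit vector along the sum of the marks with $x_i\in O_\omega$ and $|\Phi(x_i)-\omega|\le t$. On $O_\omega$ set
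$$\psi=b\min\{\Delta,(t+\Delta-|\Phi-\omega|)_+\},$$
and set $\psi=0$ outside these sets. Then $\psi$ is Lipschitz, $|\partial_w\psi|\le|\partial_w\Phi|$, and $\sum\xi_i\cdot\psi(x_i)\ge M\Delta/(4K)$. On the complementary event take $\psi=0$.

For $\eta>0$ let $\gamma=\sqrt{1+\eta^2}$. By (4), $(g+\eta\psi)/\gamma\in\mathcal G(Q,P/\gamma)$. Therefore $\gamma W(P/\gamma)\ge\overline W+c'\eta$, with $c'>0$ independent of $\eta$. The left side is $W(P)+O(\eta^2)$, so a small $\eta$ completes the proof. ∎

Averaging over orthonormal bases gives
$$W(P)>\frac1{|B_1|}\int_{B_1}W\Big(P+a\otimes\frac z{|z|}\Big)dz,\tag{5}$$
where $B_R=B(0,R)$. For $m=1$, the case $P=0$ and concavity show that $W$ is strictly decreasing in $|p|$.

## C The Local Limit of the Noise Term

### C.1 Windows

Set $\alpha=\beta=0$ unless we work under (E), and let
$$h=N^{-1/((2-\alpha)d+\beta)},\qquad k=Nh^{d+\beta}=h^{-(1-\alpha)d}.$$
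The *window* with centre $c_N\in\Omega$ is $\Omega\cap B(c_N,\sqrt h)$. Its coordinate $z\in\mathbb R^d$ is the orthogonal projection of $(v-c_N)/h$ onto the tangent space at $c_N$, in a fixed orthonormal frame. At boundary centres, the last axis is the inward normal. The map $v\mapsto hz$ is 1-Lipschitz, and its inverse is $(1+o(1))$-Lipschitz.

The *rescaling* of a map $f$ is $(f-f^*(c_N))/h$, read as a function of $z$ and extended to $\mathbb R^d$ by Kirszbraun's theorem. Write $U_N$ and $U_N^*$ for the rescalings of $\hat f_N$ and $f^*$.

We use three kinds of window sequences, possibly indexed by a subsequence.

1. Under (L), $c_N=v_0\in O$ is a *regular point*. This means that $\rho(v_0)>0$, $\pi_{v_0}$ is nondegenerate, and $v_0$ is a Lebesgue point of $\rho$ and a point of approximate continuity of $v\mapsto\pi_v$. Regular points have positive measure. Put $H=\mathbb R^d$.
2. Under (E), $c_N=v_0$ and $H=\{z_d>0\}$.
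3. Under (G), fix $h$-nets of $\Omega$ and $\partial\Omega$ of polynomial size, and take net points $c_N\to v_0$. Either $c_N\in\partial\Omega$ and $H=\{z_d>0\}$, or $\operatorname{dist}(c_N,\partial\Omega)/h\to\infty$ and $H=\mathbb R^d$.

In cases 1 and 3 put $\rho_0=\rho(v_0)$ and $\pi=\pi_{v_0}$. In all cases let
$$W=W_\pi,\qquad\lambda(z)=\rho_0|z_d|^\beta1_H(z),\qquad\varpi(z)=|z_d|^\alpha\lambda(z)^{1-1/d}.$$

The sample points $z_i$ have mean density $k\lambda_N$, where $\lambda_N\to\lambda$ in $L^1_{loc}$. The marks $\zeta_i=h^{-\alpha}\xi_i$ are uniformly bounded on bounded sets. Their conditional laws $\pi_{N,z}$ satisfy
$$\int_Q\mathcal W_2^2(\pi_{N,z},|z_d|^\alpha\pi)\,\lambda_N(z)\,dz\to0$$
on every cube. These facts are immediate from the respective assumptions.

Define the noise functional
$$\mathcal N_N(G;B)=k^{1/d-1}\sum_{z_i\in B}\zeta_i\cdot G(z_i).$$
Suppose a 1-Lipschitz $f$ equals $\hat f_N$ except at window points in $B$. With $\Delta_N=(\hat f_N-f)/h$, inequality (3) becomes
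$$\frac1k\sum_{z_i\in B}(U_N-U_N^*)(z_i)\cdot\Delta_N(z_i)\le\mathcal N_N(\Delta_N;B).\tag{6}$$

**Lemma C.1.** *In cases 1 and 2, fix $v_0$. Almost surely, the following hold for every window sequence, every $R$, and every dyadic cube $Q\subset B_R$ of side $r$.*

- **(P1)** *$k^{-1}\#\{z_i\in Q\}\to\int_Q\lambda$, and $\mathcal N_N(\ell;Q)\to0$ for affine $\ell$.*
- **(P2)** *If $G_N$ are uniformly bounded and $A$-Lipschitz on $Q$, then $\limsup|\mathcal N_N(G_N;Q)|\le C_RA|Q\cap H|$.*
- **(P3)** *For rational $P$ with $\|P\|<1$,*
$$\limsup\Big|\max_{g\in\mathcal G(Q,P)}\mathcal N_N(g;Q)-W(P)\int_Q\varpi\Big|\le\varepsilon_R(r)|Q|,$$
*where $\varepsilon_R(r)\to0$ as $r\to0$, uniformly in $P$.*

*Proof.* For each centre, the claims involve countably many statistics. These are the normalized counts, the quantities $k^{1/d-1}|\sum_{z_i\in Q}\zeta_i\otimes(1,z_i)|$, the normalized suprema of Lemma A.1, and the maxima in (P3). Each changes by $O(k^{1/d-1})$ when one point is added.

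By Lemma A.2, each deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_\varepsilon k^{1-2/d})$. Since $k$ is a positive power of $N$ and there are polynomially many centres, the Borel–Cantelli lemma reduces the claims to their versions in expectation.

Then (P1) follows from $\lambda_N\to\lambda$ and a second-moment bound. Statement (P2) follows from (P1) and Lemma A.1, since $|Q\cap H|$ is $0$ or $|Q|$.

For (P3), replace $N$ by a Poisson variable of mean $N$. This changes the expectation by $O(\sqrt N\,(k/N)\,k^{1/d-1})=o(1)$. Let $\bar z$ be the centre of $Q$. Couple the resulting process with the homogeneous process of intensity $k\lambda(\bar z)$ and mark law $|\bar z_d|^\alpha\pi$. Do this by thinning a common Poisson process, coupling the marks of shared points optimally, and giving absent points the mark zero.

The mark differences satisfy Lemma A.1 with $K\le C_Rk|Q|$ and $\mathcal V\le k|Q|(\varepsilon'_R(r)+o(1))$, where $\varepsilon'_R(r)\to0$. By dilation and Lemma B.1, the homogeneous expectation tends to $W(P)\varpi(\bar z)|Q|$. Finally, $\varpi$ is uniformly continuous on bounded subsets of $H$. ∎

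### C.2 Variational Convergence

From now on the sample lies in the event of Lemma C.1.

**Proposition C.2.** *Along any window sequence:*

*(a) If $G_N\to G$ locally uniformly and $\operatorname{Lip}G_N\le1+o(1)$, then $\limsup\mathcal N_N(G_N;Q)\le\int_Q\varpi W(\nabla G)$ for every dyadic $Q$.*

*(b) If $\operatorname{Lip}V<1$, there are 1-Lipschitz maps $V_N\to V$ uniformly with $\liminf\mathcal N_N(V_N;Q)\ge\int_Q\varpi W(\nabla V)$ for every dyadic $Q$.*

*Proof.* Fix $\tau>0$. Call a dyadic cube $q$ of side $r$ *good* for $G$ if some affine $\ell$, with rational slope $P$ and $\|P\|\le\operatorname{Lip}G$, satisfies
$$\sup_q|G-\ell|\le\tau r,\qquad\int_q\|\nabla G-P\|\le\tau|q|.$$
By the Rademacher and Lebesgue differentiation theorems, the other cubes of side $r$ in a bounded set have total volume tending to zero as $r\to0$. By (P2), their contribution vanishes in that limit.

Let $\theta$ be a small negative power of two. Let $q'$ be the cube concentric with $q$ of side $(1-2\theta)r$. Take a cutoff $0\le\chi\le1$ equal to $1$ on $q'$ and $0$ off $q$, with $|\nabla\chi|\le1/(\theta r)$.

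(a) Fix a rational $t\in(0,1)$ and $\tau<(1-t)\theta/2$. On a good cube put $g_N=t\chi(G_N-\ell)$. Then
$$tP+\nabla g_N=t\big[(1-\chi)P+\chi\nabla G_N\big]+t(G_N-\ell)\otimes\nabla\chi$$
has norm at most $t+2\tau/\theta+o(1)$. So $g_N\in\mathcal G(q,tP)$ for large $N$. The remainder $t(G_N-\ell)-g_N$ is 4-Lipschitz on $q$ and vanishes on $q'$. By (P1)–(P3),
$$t\limsup\mathcal N_N(G_N;q)\le\int_q\varpi W(t\nabla G)+\big(C_t\tau+C\theta+\varepsilon_R(r)\big)|q|.$$
Sum over good $q\subset Q$. Then let $r\to0$, $\tau\to0$, $\theta\to0$ and $t\to1$, in this order.

(b) Take $\tau<(1-\operatorname{Lip}V)\theta$. On each cube $q\subset B_R$ of side $r$ that is good for $V$, tile $q'$ by dyadic cubes of side $\theta r$. Let $g_N$ be the sum of their maximizers in (P3), and set $V_N=V+\chi(\ell-V)+g_N$ on $q$. Elsewhere set $V_N=V$.

The gradient of $V_N$ is $P+\nabla g_N$ on $q'$, and has norm at most $\operatorname{Lip}V+\tau/\theta$ on $q\setminus q'$. So $V_N$ is 1-Lipschitz, and $|V_N-V|\le Cr$. By (P1)–(P3),
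$$\liminf\mathcal N_N(V_N;q)\ge\int_q\varpi W(\nabla V)-\big(C\tau+C\theta+\varepsilon_R(\theta r)\big)|q|.$$
Sum over cubes and take a diagonal sequence in $R,\theta,\tau,r$. ∎

## D Proof of the First Two Claims of Theorem 2.1

### D.1 A Necessary Condition for Small Error

**Proposition D.1.** *In case 1 or 2, suppose that along a subsequence $\mathrm{err}_N=o(h)$ and $U_N^*\to U^*$ locally uniformly. Then every compactly supported $\varphi$ with $\operatorname{Lip}f^*+\operatorname{Lip}\varphi<1$ satisfies*
$$\int\varpi\,\big[W(\nabla U^*+\nabla\varphi)-W(\nabla U^*)\big]\le0.\tag{7}$$

*Proof.* Take a box $B$ containing $0$ and the support of $\varphi$, and a box $B'$ with $\bar B$ in its interior. Let $V_N$ be given by Proposition C.2(b) for $V=U^*+\varphi$.

Set $f=f^*(v_0)+hV_N(z)$ at window points in $B$. Set $f=\hat f_N$ at all points of $\Omega$ that are not window points in $B'$. Each piece is 1-Lipschitz. If $v,v'$ lie in different pieces, then $|v-v'|\ge ch$, and for large $N$,
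$$|f(v)-f(v')|\le(\operatorname{Lip}f^*+\operatorname{Lip}\varphi)|v-v'|+o(h)\le|v-v'|.$$
So $f$ extends to a 1-Lipschitz map on $\Omega$.

Apply (6) on $B'$. The maps $\Delta_N$ are uniformly bounded and 3-Lipschitz there. The left side tends to zero because $\mathrm{err}_N=o(h)$. Along a further subsequence, $U_N$ converges locally uniformly, and its limit equals $U^*$ on $H$. Proposition C.2 and (P2) give
$$0\le\int_B\varpi\,[W(\nabla U^*)-W(\nabla V)]+C|B'\setminus B|.$$
Let $B'$ shrink to $B$. ∎

The maps $U_N^*$ are precompact by the Arzelà–Ascoli theorem. Hence $\liminf\mathrm{err}_N/h>0$ almost surely, provided every subsequential limit $U^*$ violates (7).

### D.2 The Lower Bounds

*Proof of the lower bound in (i).* Let $\operatorname{Lip}f<1$. By Rademacher's theorem, $f$ is differentiable at some regular point $v_0$, with derivative $P$. Take any $a\ne0$ with $\operatorname{Lip}f+2|a|<1$, and put $f_a=f+a|v-v_0|$.

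If $f^*=f_a$, then $U_N^*\to Pz+a|z|$. For $\varphi=a(1-|z|)_+$, the integral in (7) equals
$$\rho_0^{1-1/d}\int_{B_1}\big[W(P)-W(P+a\otimes z/|z|)\big]dz,$$
which is positive by (5).

If $\operatorname{Lip}(f^*-f_a)<\varepsilon$, the gradient of every limit $U^*$ is within $\varepsilon$ of $P+a\otimes z/|z|$. Since $W$ is locally Lipschitz, the integral stays positive for small $\varepsilon$. So the lower bound holds on a neighbourhood of $f_a$. As $a\to0$ we have $f_a\to f$, so the union of these neighbourhoods is open and dense. ∎

*Proof of (ii).* On $H$ we have $U^*=p\cdot z$, where $p=(p',b)$ and $b\ne0$. Take
$$\varphi=\varepsilon\operatorname{sgn}(b)(1-|z_d|-\tau|z'|)_+,$$
with $\tau>0$ and $\tau|p'|<|b|$. On $H\cap\{\varphi\ne0\}$,
$$|p+\nabla\varphi|^2\le|p|^2-2\varepsilon(|b|-\tau|p'|)+\varepsilon^2(1+\tau^2)<|p|^2$$
for small $\varepsilon$. Since $W$ is strictly decreasing in $|p|$, (7) fails. ∎

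*Proof of Corollary 2.5.* The Morse lemma with parameters gives coordinates $(v',w)\in\mathbb R^{d-1}\times\mathbb R^{d^*-d+1}$ near $u_0$ in which $\mathcal F=(v',\gamma(v')+|w|^2)$. The gradient of $\gamma$ vanishes at the base point. Near $v_0=\mathcal Fu_0$, the set $\Omega$ is $\{t\ge0\}$ with $t=v_d-\gamma(v')$, and $t/\operatorname{dist}(v,\partial\Omega)\to1$. Since the minimizer is unique, the whole fibre over $v$ is the sphere $|w|=\sqrt t$.

Polar coordinates give $\rho\sim\rho_0t^{(d^*-d-1)/2}$. Odd Taylor terms integrate to zero on the sphere, so
$$f^*(v)=y(v',0)+c(v')t+O(t^2),\qquad\xi=\sqrt t\,\nabla_wy(v',0)\cdot\frac w{|w|}+O(t),$$
with $c$ smooth. Thus $f^*$ is differentiable at $v_0$. The direction $w/|w|$ is asymptotically uniform, and $\nabla_wy(u_0)\ne0$. So (E) holds with $\alpha=1/2$ and $\beta=(d^*-d-1)/2$. Apply (ii). ∎

### D.3 The Upper Bound

**Proposition D.2.** *Under (G), $\mathrm{err}_N\le C$ always, and $\mathbb P(\mathrm{err}_N>Ch)\le Ce^{-N^c}$.*

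*Proof.* Let $e=\hat f_N-f^*$, and let $D=\max|e|$ be attained at $x_0$. Adding constants in (3) gives $\sum e(v_i)=\sum\xi_i$. Since $e$ is 2-Lipschitz, $D\le C$. We may assume $D\ge16h$.

*Step 1: A competitor.* Put $\chi(v)=\exp(-(1-L_0)|v-x_0|/D)$ and $f=\hat f_N-\chi e$. If $\chi(v)\ge\chi(v')$, then
$$f(v)-f(v')=(1-\chi(v))\big(\hat f_N(v)-\hat f_N(v')\big)+\chi(v)\big(f^*(v)-f^*(v')\big)-\big(\chi(v)-\chi(v')\big)e(v').$$
The last term has norm at most $\chi(v)(1-L_0)|v-v'|$. So $f$ is 1-Lipschitz, and (3) gives
$$\sum_i\chi(v_i)|e(v_i)|^2\le\sum_i\xi_i\cdot(\chi e)(v_i).\tag{8}$$

*Step 2: Bounds on cells.* Partition $\Omega$ into the Voronoi cells of a maximal $h$-separated set. Each has diameter at most $2h$ and mass of order $h^d$, and is uniformly bi-Lipschitz to a subset of $\mathbb R^d$. Note that $k^{1-1/d}=hk$. By Lemmas A.1 and A.2, outside an event of probability $Ce^{-N^c}$, every cell $A$ contains at least $ck$ points and satisfies
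$$\sum_{v_i\in A}\xi_i\cdot G(v_i)\le Chk\Big(h\operatorname{Lip}(G|_A)+\sup_A|G|\Big)\quad\text{for all }G.$$

*Step 3: Conclusion.* We have $\operatorname{Lip}(\chi e|_A)\le3\sup_A\chi$ and $\sum_A\sup_A\chi\le C(D/h)^d$. So the right side of (8) is at most $ChkD(D/h)^d$.

At least $c(D/h)^d$ cells lie in $B(x_0,D/4)$, where $\chi|e|^2\ge cD^2$. So the left side is at least $ckD^2(D/h)^d$. Hence $D\le Ch$. ∎

This completes the proof of (i).

## E Proof of the Last Two Claims of Theorem 2.1

Assume (G) and $m=1$. By Proposition D.2, almost surely $\mathrm{err}_N\le C_0h$ for all large $N$.

*Step 1: The deterministic minimizer.* By Lemma B.1, $W_v(p)$ is jointly continuous and concave in $p$. So (2) has a minimizer by compactness and lower semicontinuity, and it is unique by strict convexity. By convexity, every 1-Lipschitz $f$ satisfies
$$\int(u_N-f^*)(u_N-f)\rho\le h^2\int\rho^{1-1/d}\big[W_v(\nabla u_N)-W_v(\nabla f)\big].\tag{9}$$

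Let $e=u_N-f^*$ and $D=\max|e|$. Since $\int e\rho=0$, we have $D\le C$. Use the competitor $f=u_N-\chi e$ from Proposition D.2. Its gradient is $(1-\chi)\nabla u_N+\chi p$ with $|p|\le1$. Concavity and $0\le W_v\le C$ give $W_v(\nabla u_N)-W_v(\nabla f)\le C\chi$. Then (9) yields $cD^{d+2}\le Ch^2D^d$. After enlarging $C_0$, we have $\|u_N-f^*\|_\infty\le C_0h$.

*Step 2: The limit inequality.* Take a window sequence along which $U_N^*\to U^*$. Let $U$ be a locally uniform limit of the rescalings of either $\hat f_N$ or $u_N$. Then $|U-U^*|\le C_0$ on $\bar H$. Put $\sigma=-\rho_0^{-1/d}W$, which is convex and radial.

Suppose $\operatorname{Lip}V<1$, $V-U^*\to+\infty$ at infinity, and $\{U=V\}\cap H$ is null. We claim that, with $\Sigma=H\cap\{U>V\}$,
$$\int_\Sigma\big[(U-U^*)(U-V)+\sigma(\nabla U)-\sigma(\nabla V)\big]\le0.\tag{10}$$

Consider $\hat f_N$ first. Choose $R$ with $V>U^*+C_0+1$ outside $B_R$, and let $R'>R$. Take $V_N$ from Proposition C.2(b). Set $f=\min\{\hat f_N,f^*(c_N)+hV_N\}$ at window points in $B_{R'}$, and $f=\hat f_N$ elsewhere.

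For large $N$, $f$ differs from $\hat f_N$ only in $B_R$, and $|f-f^*|\le C_1h$ with $C_1$ independent of $R'$. The Lipschitz condition needs checking only for a point in $B_R$ and a point outside $B_{R'}$. It holds for such pairs once $(1-L_0)(R'-R)\ge2C_1$. So (6) applies with $\Delta_N=(U_N-V_N)_+$.

Cover $B_R$ by small dyadic cubes. On those whose closure lies in $\{U>V\}$, use (P1) and Proposition C.2. On those whose closure lies in $\{U<V\}$, $\Delta_N$ eventually vanishes. The remaining cubes meet $H$ in arbitrarily small total volume, so (P1) and (P2) make their contribution negligible. Dividing by $\rho_0$ gives (10).

For $u_N$, use the same competitor with $V$ in place of $V_N$, and use (9). Proposition C.2(a) is replaced by weak upper semicontinuity of concave integral functionals, together with continuity of $\rho$ and $W_v$.

Using maxima instead of minima proves (10) also when $V-U^*\to-\infty$ and $\Sigma=H\cap\{U<V\}$.

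*Step 3: Barriers determine the limit.* Let $\tilde\sigma$ equal $\sigma$ on $\{|p|\le L_0\}$, continued linearly in $|p|$ with the left derivative at $L_0$. It is convex, radial and globally Lipschitz, and $\tilde\sigma\le\sigma$ on the unit ball. Let $K_R=[-R,R]^d\cap\bar H$.

Call $(V_R)_{R\ge1}$ a *barrier family* if each $V_R$ is $L_0$-Lipschitz on $K_R$, $|V_R-U^*|\le C_2$ uniformly in $R$, and
$$\int_{K_R}\big[(V_R-U^*)\varphi+\tilde\sigma(\nabla V_R+\nabla\varphi)-\tilde\sigma(\nabla V_R)\big]\ge0\tag{11}$$
for all Lipschitz $\varphi$ supported in $(-R,R)^d$. We show by Stampacchia's truncation method that then $V_R\to U$ locally uniformly on $\bar H$.

Extend $V_R$ to $\mathbb R^d$ and truncate it between $U^*\pm C_2$. This keeps it $L_0$-Lipschitz. Put $\varepsilon=2(C_0+C_2)/R$. For $s\ge0$ let
$$V=V_R+\varepsilon|z|+s,\qquad\varphi=(U-V)_+\ \text{on }\bar H,\qquad I(s)=\int_H\varphi.$$
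Then $\varphi$ is supported in $\bar B_{R/2}$, and $I'(s)=-|\Sigma|$ almost everywhere. For large $R$, (10) holds for all but countably many $s$. Subtract (11) from it. Using $\tilde\sigma\le\sigma$ and the Lipschitz bounds on $\tilde\sigma$ and on $\sigma$ near $\{|p|\le L_0\}$, we obtain
$$sI(s)\le\int_H(U-V_R)\varphi\le C\varepsilon|\Sigma|=-C\varepsilon I'(s).$$
Hence $I(s)\le CR^de^{-cRs^2}$, which tends to zero for each $s>0$. The functions are uniformly Lipschitz, so $\limsup_R(U-V_R)\le0$ locally uniformly. The other form of (10) gives the reverse inequality.

*Step 4: Barriers exist.* Reflect $U^*|_{K_R}$ in the faces of $K_R$ to obtain an $L_0$-Lipschitz function $g$ on a flat torus. Let $Tg$ be the unique minimizer of $\int[\frac12(V-g)^2+\tilde\sigma(\nabla V)]$ over 1-Lipschitz $V$ on this torus. The map $T$ commutes with translations, these reflections, and addition of constants.

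The map $T$ is also monotone. Indeed, let $g_1\le g_2$ and replace $Tg_1,Tg_2$ by their minimum and maximum. This preserves the sum of the gradient terms and does not increase the sum of the quadratic terms. Uniqueness gives $Tg_1\le Tg_2$.

From $g(\cdot+x)\le g+L_0|x|$ we get $\operatorname{Lip}Tg\le L_0<1$. So $Tg+t\varphi$ is admissible for small $t>0$, for the reflection of any Lipschitz $\varphi$ on $K_R$. By symmetry and convexity, $V_R=Tg|_{K_R}$ satisfies (11) for every such $\varphi$. Taking $\varphi=\pm(1-|z-z_0|)_+$ gives $|V_R-U^*|(z_0)\le C_2$, uniformly in $z_0$ and $R$.

*Step 5: Proof of (iii).* Suppose $|\hat f_N-u_N|(x_N)\ge\varepsilon h$ along a subsequence. Pass to a subsequence on which $x_N$ converges and $\operatorname{dist}(x_N,\partial\Omega)/h$ is bounded or tends to infinity. In either case there is a window sequence with $|c_N-x_N|=O(h)$.

Extract limits of the rescalings of $f^*$, $\hat f_N$ and $u_N$. By Steps 3 and 4, the last two both equal $\lim V_R$ on $\bar H$. The coordinates of $x_N$ accumulate at a point of $\bar H$, which is a contradiction.

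*Step 6: Proof of (iv).* Now every limit satisfies $U^*=p\cdot z$ on $H$, where $p=\nabla f^*(v_0)$ in a limiting frame. If $H=\mathbb R^d$, then $V_R=U^*$ is a barrier family by Jensen's inequality, so $U=U^*$.

Let $H$ be the half-space and $p=(p',b)$. By symmetry take $b\ge0$. The function $S(x)=\tilde\sigma(p',x)$ is even and convex. Put $J_*=S'(b^-)$, or $J_*=0$ if $b=0$. For $J\ge0$ define
$$\Psi(J)=\max_{0\le x\le b}\big[S(b)-S(x)-J(b-x)\big].$$
This function is Lipschitz, positive on $[0,J_*)$, and zero at $J_*$. For $0\le J\le J_*$, a maximizer $x$ also maximizes over $\mathbb R$, so $J\in\partial S(x)$.

Solve $J'=\sqrt{2\Psi(J)}$ with $J(0)=0$, stopping at $J_*$ if it is reached. Put $E=J'$. While $J<J_*$, we have $E'=\Psi'(J)=x-b$ almost everywhere. After stopping, $E=0$ and $J_*\in\partial S(b)$. Thus $E$ is nonnegative, nonincreasing and Lipschitz, and
$$0\le b+E'\le b,\qquad J\in\partial S(b+E'),\qquad E(0)=\sqrt{2(S(b)-S(0))}.$$

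Let $V_0=p\cdot z+E(z_d)$, which is $L_0$-Lipschitz. By the Hahn–Banach theorem, $J(z_d)$ is the last component of a subgradient of $\tilde\sigma$ at $\nabla V_0$. Let $\mathbf J(z_d)$ be the one of least norm, which is bounded and measurable. Its tangential part depends only on $z_d$, and $J(0)=0$. Therefore, for compactly supported Lipschitz $\varphi$,
$$\int_H\big[\tilde\sigma(\nabla V_0+\nabla\varphi)-\tilde\sigma(\nabla V_0)\big]\ge\int_H\mathbf J\cdot\nabla\varphi=-\int_HE\varphi.$$
This is (11), so Step 3 gives $U=V_0$. The function $|U-U^*|$ is largest at $z=0$, where it equals
$$\Lambda(v_0):=\sqrt{2\rho_0^{-1/d}\big[W(p',0)-W(p)\big]}.$$

Placing windows near maximizers of $|\hat f_N-f^*|$, as in Step 5, gives $\limsup\mathrm{err}_N/h\le\max_{\partial\Omega}\Lambda$. Placing them at boundary net points converging to a maximizer of the continuous function $\Lambda$ gives the matching lower limit.

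Convergence in mean follows from Proposition D.2. The criterion for positivity follows from the strict monotonicity of $W_\pi$ for $\pi\ne\delta_0$, and from $W_{\delta_0}=0$. ∎
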